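# Testing and certifying high-dimensional sign-constrained regression: a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately a fit can be verified from the data in linear regression with non-negative coefficients, a fixed design with $p$ columns, and Gaussian errors of known variance. For every nonzero design and every coefficient vector, we bound the optimal squared testing radius and the smallest squared radius of an honest confidence ball. In units of the error variance, both lie between constant multiples of $(w/\log 2p)^{2/3}$ and $w$, where $w$ is a local Gaussian width. At the origin these bounds are, up to the logarithm, the cube root and the square root of the statistical dimension of the cone generated by the design. Both exponents are attained. A fixed number of convex programs yields an honest ball around any fit proposed independently of the errors. When the fit is correct, its expected squared radius is at most the $3/2$-th power of the optimum, times $O(\log 2p)$. Under the randomized exponential time hypothesis, no polynomial-time method achieves a smaller power for all designs. We apply the results to feature selection and grouping.

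**Keywords** Computational lower bound · Feature grouping · Honest confidence ball · Minimax testing · Non-negative least squares · Statistical dimension

## 1 Introduction

Consider the linear regression model

$$y=X\beta+\epsilon,\qquad \beta\ge 0, \tag{1}$$

where $X$ is an $n\times p$ design matrix and $p$ may be much larger than $n$. For suitable designs, the sign constraint alone makes non-negative least squares (NNLS) accurate at sparse vectors (Meinshausen 2013; Slawski and Hein 2013). Building on Shen et al. (2012), Qin et al. (2021) combined the constraint with feature selection and grouping. They studied conditions under which a vector with $K$ nonzero groups is estimated with total squared prediction error close to $K\sigma^2$, as if the groups were known.

Such guarantees assume that the unknown vector is sparse, exactly grouped and well separated. A user who knows only the signs needs the data to show that a fit is accurate. The appropriate tool is a confidence ball that is *honest*, meaning valid for every $\beta\ge0$. If the signs are free and $X$ has rank $n$, an honest ball has squared radius at least of order $\sigma^2n^{1/2}$ (Li 1989; Baraud 2004). See Nickl and van de Geer (2013) and Zhou et al. (2023) for sparse regression. Constraints can change the situation, as Bellec (2021) showed for isotonic and convex regression and Carpentier et al. (2019) for quantum states.

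The underlying problem is to test a point against a convex cone. Wei et al. (2019), who list (1) among their motivating examples, determined the separation radius of the likelihood ratio test at the vertex of a cone. Its square is at most of order $\sigma^2\delta^{1/2}$, where $\delta$ is the statistical dimension of Amelunxen et al. (2014). They proved this test optimal for several cones and suboptimal for a product cone. Their general minimax lower bound, however, is not sharp even for the orthant. Other work treats ellipses (Wei and Wainwright 2020), orthosymmetric sets (Jia and Polyanskiy 2025), and efficient tests based on Kolmogorov widths (Li and Neykov 2026). For general sets of alternatives, Abdalla et al. (2026) give geometric bounds, and the preprint arXiv:2612.47594 compares testing affinity with a second moment optimized over priors.

As far as we know, three questions have remained open for a general design in (1). Does a large statistical dimension force every test to be weak? How much can the likelihood ratio test lose? How much of the optimal accuracy can be certified in polynomial time?

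We answer these questions, up to logarithmic factors, for Gaussian errors with known variance, and then apply the answers. First, for every nonzero design and every $\beta\ge0$, we bound the optimal radius above and below by powers of one local Gaussian width. At $\beta=0$, the squared radius divided by $\sigma^2$ lies between $\delta^{1/3}(\log 2p)^{-2/3}$ and $\delta^{1/2}$, up to constants. No eigenvalue, sparsity or separation condition is used. Second, we show that both exponents are attained, the lower one by a design on which the likelihood ratio test is polynomially suboptimal. Third, we construct an honest ball around a proposed fit which, when the fit is correct, loses at most the power $3/2$. Under the randomized exponential time hypothesis, we prove that no polynomial-time method has a smaller power for all designs. Fourth, we bound the radius with which an estimate that recovers the true grouping can be certified.

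Section 2 gives the bounds on the optimal radius. Section 3 presents the algorithm and the computational lower bound. Feature selection and grouping are treated in Sect. 4, and Sect. 5 concludes. All proofs are in the Appendix.

We use the following notation. The Euclidean and $l_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $\Pi_{\mathcal Q}$ is the projection onto a closed convex set $\mathcal Q$. The matrix $X_{\mathcal S}$ consists of the columns indexed by $\mathcal S$. The vectors $g,g_0,g_1,\dots$ are independent $N(0,I_n)$. We write $a_+=\max\{a,0\}$ and $L=\log(2p)$. A level $\alpha\in(0,0.05]$ is fixed. The positive constants $c$ and $C$ depend at most on $\alpha$ and may change from line to line.

## 2 Optimal radius for an arbitrary design

The following assumptions hold throughout.

(A1) $\epsilon\sim N(0,\sigma^2I_n)$, and $\sigma>0$ is known.

(A2) $X$ is a fixed nonzero matrix.

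A confidence ball has a center $\hat\theta\in\mathbb R^n$ and a radius $\hat R\in[0,\infty]$, both possibly randomized. It is honest if

$$\mathrm{pr}_b\big(\|\hat\theta-Xb\|\le\hat R\big)\ge1-\alpha\quad\text{for all }b\ge0 .$$

We attach two quantities to each $\beta\ge0$.

- The *squared confidence radius* $\rho(\beta)$ is the infimum of all $t>0$ for which some honest ball satisfies $\mathrm{pr}_\beta(\hat R^2\le\sigma^2t)\ge1-\alpha$.
- The *squared testing radius* $d(\beta)$ is the infimum of all $t>0$ for which some test has level $\alpha$ at $\beta$ and power at least $1-\alpha$ at every $b\ge0$ with $\|X(b-\beta)\|^2\ge\sigma^2t$.

The ball and the test may be tailored to $\beta$ and may take unlimited time. A lower bound on these quantities therefore applies to every procedure.

Define the set of feasible deviations and its local Gaussian width by

$$\mathcal P_\beta=\{X(b-\beta)/\sigma:b\ge0\},\qquad W_\beta(g)=\sup_{v\in\mathcal P_\beta,\ \|v\|\le1}g^\top v,\qquad w(\beta)=E\,W_\beta(g).$$

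Since $\mathcal P_\beta$ contains a ray from the origin, $w(\beta)\ge(2\pi)^{-1/2}$. For $\mathcal S\subset\{1,\dots,p\}$, let

$$\mathcal T_{\mathcal S}=\{Xb:b_j\ge0\text{ for }j\notin\mathcal S\},\qquad \delta(\mathcal S)=E\|\Pi_{\mathcal T_{\mathcal S}}(g)\|^2 .$$

Write $\mathcal C=\mathcal T_\emptyset$ for the cone generated by the columns and $\delta=\delta(\emptyset)$ for its statistical dimension. The variable $W_0(g)=\|\Pi_{\mathcal C}(g)\|$ has variance at most one, so $w(0)^2\le\delta\le8w(0)^2$.

The number of columns enters the lower bound only through the next lemma. It says that a projection onto $\mathcal C$ with many degrees of freedom cannot stay close to any fixed point.

**Lemma 1** *Let $x_0,x_1\in\mathbb R^n$, $\mathcal Q=\mathcal C-x_0$ and $\xi=\Pi_{\mathcal Q}(g+x_1)$. Then*

$$E\,g^\top\xi\le\max\{1,\ 12L\,E\|\xi\|^2\}.$$

**Theorem 1** *Under (A1) and (A2), for every $\beta\ge0$,*

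$$c\max\Big\{1,\Big(\frac{w(\beta)}{L}\Big)^{2/3}\Big\}\le\rho(\beta)\le d(\beta)\le C\,w(\beta). \tag{2}$$

*In particular,*

$$c\,\delta^{1/3}L^{-2/3}\le\rho(0)\le d(0)\le C\delta^{1/2}. \tag{3}$$

The lower bound is the main assertion. Wei et al. (2019) obtained their lower bound from the distribution of $\Pi_{\mathcal C}(g)$, which is easy to detect when its mean is large. We first shift the noise against the mean of its own projection, by solving a fixed point equation. Lemma 1 then shows that the projection remains large while its mean becomes relatively small.

The upper bound in (3) is due to Wei et al. (2019). At $\beta\ne0$ their bound uses the tangent cone, which is the entire column space whenever all entries of $\beta$ are positive, however small. The width in (2) does not have this discontinuity. Some dependence on $p$ in the lower bound is unavoidable. Fine inner polyhedral approximations of a circular cone of fixed angle have bounded $d(0)$, while $\delta$ is of order $n$.

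Theorem 1 also connects every inferential procedure to plain NNLS.

**Corollary 1** *Under (A1) and (A2), the NNLS estimate $\hat\beta^{\mathrm{nnls}}$ satisfies, for every $\beta\ge0$,*

$$E_\beta\|X(\hat\beta^{\mathrm{nnls}}-\beta)\|^2\le C\sigma^2L^2\rho(\beta)^3 .$$

Thus, where NNLS has risk much larger than $\sigma^2L^2$, a penalized method may still be very accurate, but no honest procedure can confirm an error of order $\sigma^2$. The next theorem shows that the exponents in Theorem 1 and Corollary 1 cannot be improved.

**Theorem 2** *Assume (A1).*

1. *For $X=(I_n,-I_n)$, we have $\rho(0)\ge c\,\delta^{1/2}$.*
2. *For each integer $m\ge2$, there is a design with $p=2m^3$ columns and $n\le2p$ rows such that*

$$\delta\ge p/(4\pi)\qquad\text{and}\qquad d(0)\le Cp^{1/3}.$$

*It satisfies $\lambda_{\min}(X^\top X)\ge1$, and its columns have squared norms at most 2. On this design, the likelihood ratio test of $\beta=0$ needs squared separation at least $c\sigma^2p^{1/2}$ to have both error probabilities at most $\alpha$.*

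## 3 A polynomial-time confidence ball

### 3.1 Relaxed non-negative least squares

Let $\tilde\beta\ge0$ be a proposed fit with support $\tilde{\mathcal S}$. It is either fixed or independent of $\epsilon$, and we condition on it. As in Robins and van der Vaart (2006), we bound its loss using independent residuals. Put

$$z=(y-X\tilde\beta)/\sigma=v+g,\qquad v=X(\beta-\tilde\beta)/\sigma .$$

For $1\le\lambda<\infty$, relax the sign constraint by setting

$$\mathcal Q_\lambda=\{Xb/\sigma:b\ge-\lambda\tilde\beta\}=\lambda\mathcal P_{\tilde\beta},$$

and let $\mathcal Q_\infty=\mathcal T_{\tilde{\mathcal S}}$. The reduction in the residual sum of squares is

$$H_\lambda(z)=\|z\|^2-\min_{u\in\mathcal Q_\lambda}\|z-u\|^2 .$$

For every $\beta\ge0$ we have $v+\mathcal Q_\lambda\subset\mathcal Q_{\lambda+1}$, with $\infty+1=\infty$. Hence

$$H_{\lambda+1}(z)\ge\|v\|^2+2g^\top v+H_\lambda(g). \tag{4}$$

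The distribution of the last term does not involve $\beta$ and can be simulated.

### 3.2 Algorithm

Let $z_\alpha$ be the upper $\alpha/2$ point of $N(0,1)$, and let $B=\lceil2/\alpha\rceil$.

> **Algorithm 1** An honest ball around a proposed fit
>
> **Input:** $X,y,\sigma,\tilde\beta$.
>
> 1. Set $\lambda=1+W_{\tilde\beta}(g_0)$ (local version) or $\lambda=\infty$ (support version).
> 2. Compute $\Delta=H_{\lambda+1}(z)-\min_{1\le j\le B}H_\lambda(g_j)$.
>
> **Output:** $\hat\theta=X\tilde\beta$ and $\hat R=\sigma\{z_\alpha+(z_\alpha^2+\Delta_+)^{1/2}\}$.

Step 2 consists of $B+1$ sign-constrained least squares problems. Step 1 requires at most one further convex program, and an additive error of at most one in $W_{\tilde\beta}(g_0)$ changes only the constants below. The running time is therefore polynomial. As usual, real numbers are read to polynomially many bits, and exponentially small rounding errors are neglected.

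**Theorem 3** *Under (A1) and (A2), both versions of Algorithm 1 are honest. Let $e=\|X(\tilde\beta-\beta)\|/\sigma$.*

1. *The local version satisfies $E_\beta\hat R^2\le C\sigma^2(1+e)^2w(\beta)$.*
2. *If the support of $\beta$ is contained in $\tilde{\mathcal S}$, the support version satisfies $E_\beta\hat R^2\le C\sigma^2\{e^2+\delta(\tilde{\mathcal S})^{1/2}\}$.*

When the proposed fit is correct, Theorems 1 and 3 give, for the local version,

$$E_\beta\hat R^2\le C\sigma^2L\,\rho(\beta)^{3/2}\qquad(\tilde\beta=\beta). \tag{5}$$

Similarly, with probability at least $1-\alpha$, a constant multiple of $1+W_\beta(g_0)$ lies between $d(\beta)$ and $CL\rho(\beta)^{3/2}$.

### 3.3 Optimality among polynomial-time methods

One might hope that a finer computable quantity than $w$ would close the gap in (2). We rule this out under the randomized exponential time hypothesis.

(A3) There is $c_0>0$ such that no randomized algorithm decides the satisfiability of 3-CNF formulas with $\ell$ clauses in time $O(2^{c_0\ell})$, with error probability at most $1/3$.

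By the sparsification lemma of Impagliazzo et al. (2001), counting variables instead of clauses gives an equivalent hypothesis.

**Theorem 4** *Assume (A1) with $\sigma=1$, and (A3). Fix $\varepsilon\in(0,1/2]$ and a function $\kappa(p)=p^{o(1)}$. Consider nonzero integer designs with $n\le2p$ and entries at most $p$ in absolute value. No randomized algorithm with running time polynomial in $p$ does either of the following for all such designs.*

1. *Given $(X,y)$, it returns an honest ball satisfying*

$$\mathrm{pr}_0\{\hat R^2\le\kappa(p)\,d(0)^{3/2-\varepsilon}\}\ge1-\alpha .$$

2. *Given $X$, it returns, with probability at least $1-\alpha$, a number between $\rho(0)$ and $\kappa(p)\,d(0)^{3/2-\varepsilon}$.*

Since $\rho(0)\le d(0)$, the power $3/2$ in (5) is the best possible in polynomial time under (A3). Moreover, no formula that determines the testing radius of every design up to logarithmic factors can be evaluated in polynomial time.

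## 4 Application to feature selection and grouping

Following Qin et al. (2021), let $\mathcal G=(\mathcal G_0,\mathcal G_1,\dots,\mathcal G_K)$ be a partition of $\{1,\dots,p\}$, with zero group $\mathcal G_0$ and support $\mathcal S=\mathcal G_0^c$. Suppose that $Z=(X_{\mathcal G_1}\mathbf 1,\dots,X_{\mathcal G_K}\mathbf 1)$ has rank $K\ge1$. For $\gamma>0$, let $\mathcal B(\mathcal G,\gamma)$ contain the vectors $\beta\ge0$ that vanish on $\mathcal G_0$, are constant on each group, and have group values at least $\gamma$ apart.

We split the data by adding noise (Rasines and Young 2023). If $\tilde g\sim N(0,I_n)$ is independent of all other variables, then $y^+=y+\sigma\tilde g$ and $y^-=y-\sigma\tilde g$ are independent and have error variance $2\sigma^2$. Compute any non-negative estimate $\tilde\beta$ from $y^+$. Then apply the support version of Algorithm 1 to $y^-$, with $2^{1/2}\sigma$ in place of $\sigma$.

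We say that *oracle recovery* occurs if $\tilde\beta$ has support $\mathcal S$ and equals the least squares estimate from $y^+$ with the grouping $\mathcal G$ imposed. Qin et al. (2021) study conditions for this event. Here it affects only the size of the ball.

**Theorem 5** *Assume (A1), (A2) and $\operatorname{rank}(Z)=K$.*

1. *The ball just described is honest over all $\beta\ge0$. If $\beta\in\mathcal B(\mathcal G,\gamma)$ and oracle recovery has probability at least $1-\alpha/2$, then with probability at least $1-\alpha$,*

$$\hat R^2\le C\sigma^2\{K+\delta(\mathcal S)^{1/2}\}.$$

2. *Let $\gamma>0$ be arbitrary. If an honest ball satisfies $\mathrm{pr}_\beta(\hat R^2\le\sigma^2t)\ge1-\alpha$ for all $\beta\in\mathcal B(\mathcal G,\gamma)$, then*

$$t\ge c\{K+\operatorname{rank}(X_{\mathcal S})^{1/2}+\delta(\mathcal S)^{1/3}L^{-2/3}\}.$$

Given oracle recovery, an error of order $K\sigma^2$ can therefore be certified if $\delta(\mathcal S)=O(K^2)$. It cannot be certified unless $\delta(\mathcal S)=O(K^3L^2)$, however well the groups are separated.

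For an illustration, let $s=|\mathcal S|<p$, and let $\bar x_j$, $j\notin\mathcal S$, be the residuals of the columns after projection onto the span of $X_{\mathcal S}$. Suppose that their convex hull has distance $\omega\max_j\|\bar x_j\|>0$ from the origin. This $\omega$ is a version of the separating hyperplane constant of Slawski and Hein (2013). The cone $\mathcal T_{\mathcal S}$ is the orthogonal sum of the span of $X_{\mathcal S}$ and the cone generated by the $\bar x_j$. The usual bound on a Gaussian maximum then gives $\delta(\mathcal S)\le s+CL/\omega^2$.

If the columns have equal norms and a common correlation $r\in(0,1)$, the Gram matrix of the $\bar x_j$ is proportional to $I+(s-1+1/r)^{-1}\mathbf 1\mathbf 1^\top$. Hence $\omega^{-2}\le s+1/r$. For fixed $r$, Theorem 5 gives an upper bound of order $\sigma^2\{K+(sL)^{1/2}\}$ and a lower bound of order $\sigma^2(K+s^{1/2})$. When $K+L=o(s)$, the certified error is of smaller order than $s\sigma^2$, the risk of least squares on the true support.

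## 5 Conclusions

For sign-constrained Gaussian regression with known variance, one local Gaussian width controls the optimal testing and confidence radii for every design. Up to a logarithm, the squared radii lie between its $2/3$-th power and its first power, and both powers occur. Relaxed NNLS attains the upper bound at a correctly proposed fit. Under (A3), its loss of a power $3/2$ is unavoidable in polynomial time.

We have not determined the best power of $L$ in (2), and we have not treated unknown variance or non-Gaussian errors. Theorem 4 is a worst-case statement about reporting a valid radius. It does not exclude efficient optimal procedures for particular designs, or efficient tests whose power is high but cannot be certified.

## Appendix

We use three standard Gaussian facts (Stein 1981; Boucheron et al. 2013).

- If $F$ is 1-Lipschitz, then $E\exp[t\{F(g)-EF(g)\}]\le\exp(t^2/2)$. Hence $\mathrm{pr}\{F(g)-EF(g)>x\}\le\exp(-x^2/2)$ for $x\ge0$.
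- If $F$ is locally Lipschitz, then $\operatorname{var}F(g)\le E\|\nabla F(g)\|^2$.
- If $\phi:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then $E\,g^\top\phi(g)=E\operatorname{div}\phi(g)$.

For a closed convex set $\mathcal Q$, the map $\Pi_{\mathcal Q}$ is monotone and 1-Lipschitz. The point $\Pi_{\mathcal Q}(z)\in\mathcal Q$ is characterized by

$$\{z-\Pi_{\mathcal Q}(z)\}^\top\{u-\Pi_{\mathcal Q}(z)\}\le0\qquad(u\in\mathcal Q). \tag{6}$$

The function $H_{\mathcal Q}(z)=\sup_{u\in\mathcal Q}(2z^\top u-\|u\|^2)$ is convex, with gradient $2\Pi_{\mathcal Q}(z)$. If $0\in\mathcal Q$, then (6) gives $\|\Pi_{\mathcal Q}(z)\|^2\le H_{\mathcal Q}(z)$. The function $H_\lambda$ of Sect. 3.1 equals $H_{\mathcal Q_\lambda}$.

The next two lemmas are standard testing arguments; see Ingster and Suslina (2003).

**Lemma 2** *Let $\zeta$ be a random vector in $\mathcal P_\beta$ and $\zeta'$ an independent copy. Suppose that $E\exp(\zeta^\top\zeta')\le2$ and $\mathrm{pr}(\|\zeta\|^2>4t)\ge7/8$. Then every honest ball satisfies $\mathrm{pr}_\beta(\hat R^2\le\sigma^2t)\le3/4$. In particular, $\rho(\beta)\ge t$.*

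**Proof** The mixture of $N(\zeta,I_n)$ has chi-squared divergence $E\exp(\zeta^\top\zeta')-1\le1$ from $N(0,I_n)$. Their total variation distance is thus at most $1/2$. Let $A=\{\|\hat\theta-X\beta\|\le\hat R\le\sigma t^{1/2}\}$. On $A$, the ball misses every point $X\beta+\sigma v$ with $\|v\|^2>4t$. By honesty, $A$ has probability at most $\alpha+1/8$ under the mixture. Therefore

$$\mathrm{pr}_\beta(\hat R^2\le\sigma^2t)\le\mathrm{pr}_\beta(A)+\alpha\le2\alpha+1/8+1/2<3/4 .\qquad\square$$

**Lemma 3** *Suppose that, for $b\ge0$, one coordinate of $Xb$ is $\tau(b)\ge0$, a disjoint block of $n_0\ge1$ coordinates is $r(b)$, and*

$$\|Xb\|^2\le U\tau(b)^2+U'\|r(b)\|^2$$

*for some $U,U'>0$. Then $d(0)\le C(U+U'n_0^{1/2})$.*

**Proof** Take $\sigma=1$, and let $y_\tau$ and $y_r$ be the corresponding parts of $y$. If $\|Xb\|^2\ge A^2(U+U'n_0^{1/2})$, then $\tau(b)\ge A$ or $\|r(b)\|^2\ge A^2n_0^{1/2}$. Reject when $y_\tau>A/2$ or $\|y_r\|^2-n_0>A^2n_0^{1/2}/2$. The second statistic has mean $\|r(b)\|^2$ and variance $2n_0+4\|r(b)\|^2$. By Chebyshev's inequality, both error probabilities are at most $16/A^2+8/A^4$. Choose $A$ large. $\square$

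**Proof of Lemma 1** Fix $z\in\mathbb R^n$. By Carathéodory's theorem, $\Pi_{\mathcal Q}(z)+x_0$ is a combination, with strictly positive coefficients, of linearly independent columns. Let $J$ be the first index set, in a fixed ordering, that admits such a representation. It may be empty.

For small $h$ in the span of $X_J$, both points $\Pi_{\mathcal Q}(z)\pm h$ belong to $\mathcal Q$. By (6), the residual $z-\Pi_{\mathcal Q}(z)$ is orthogonal to $h$. Applying (6) again gives $\Pi_{\mathcal Q}(z+h)=\Pi_{\mathcal Q}(z)+h$. Wherever the Jacobian exists, it is therefore the identity on a subspace of dimension $|J|$. Its quadratic form is non-negative by monotonicity, so its trace is at least $|J|$. Taking $z=g+x_1$, Stein's identity yields

$$D:=E\,g^\top\xi\ge E|J| .$$

For $I\subset\{1,\dots,p\}$, let $P_I$ project onto the span of $X_I$ and $x_0$. Then $E\exp(\|P_Ig\|^2/4)\le2^{(|I|+1)/2}$. By Jensen's inequality,

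$$E\max_I\big(\|P_Ig\|^2-4L|I|\big)\le4\log\sum_I\frac{2^{(|I|+1)/2}}{(2p)^{|I|}}\le2\log2+2^{3/2}<5 .$$

Since $\xi=P_J\xi$, the Cauchy–Schwarz inequality gives

$$D^2\le E\|\xi\|^2\,E\|P_Jg\|^2\le E\|\xi\|^2\,(4LD+5).$$

If $D>1$, then $4LD+5\le12LD$, because $L\ge\log2$. The result follows. $\square$

**Proof of Theorem 1** Take a test that is valid at squared separation $\sigma^2t$. Center a ball at $X\beta$, with radius $\sigma t^{1/2}$ if the test accepts and infinity otherwise. This ball is honest, so $\rho(\beta)\le d(\beta)$.

For the upper bound, use Theorem 3, whose proof does not depend on the present theorem, with $\tilde\beta=\beta$. Reject when $\hat R^2\ge\sigma^2t$, where $t$ is a large constant multiple of $w(\beta)$. Markov's inequality gives level $\alpha$, and honesty gives the required power.

It remains to prove the lower bound. Lemma 2, applied to a fixed point of $\mathcal P_\beta$ with squared norm $\log2$, gives $\rho(\beta)\ge1/6$. Write $w=w(\beta)$ and $\Lambda=(w/L)^{2/3}$. We may now assume that $\Lambda\ge100$. Put

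$$\lambda=\Lambda^{1/2},\qquad\mu=\Lambda L,\qquad\mathcal Q=\lambda\mathcal P_\beta=\mathcal C-\lambda X\beta/\sigma .$$

*Step 1: a shifted projection.* The function $a\mapsto EH_{\mathcal Q}(g-\mu a)+\mu\|a\|^2$ is differentiable and strongly convex. Its gradient vanishes at its minimizer $a$, which means that

$$\xi=\Pi_{\mathcal Q}(g-\mu a)\quad\text{satisfies}\quad E\xi=a .$$

Let $M=E\|\xi\|^2$ and $D=E\,g^\top\xi$. Taking $u=0$ in (6) and then expectations gives

$$M+\mu\|a\|^2\le D. \tag{7}$$

*Step 2: its second moment and its mean.* Take $u=\lambda v$ in (6), where $v\in\mathcal P_\beta$ and $\|v\|\le1$. Then

$$\lambda g^\top v\le(g-\mu a-\xi)^\top\xi+\lambda(\mu\|a\|+\|\xi\|).$$

Maximize over $v$ and take expectations. By (7) and $\mu\ge1$,

$$w\le D/\lambda+\mu\|a\|+M^{1/2}\le D/\lambda+2(\mu D)^{1/2}.$$

It follows that

$$D\ge\min\Big\{\frac{\lambda w}{2},\frac{w^2}{16\mu}\Big\}=\frac{\Lambda^2L}{16}>1 .$$

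Lemma 1 now gives $D\le12LM$. Combining this with the last display and (7), we obtain

$$M\ge\Lambda^2/192,\qquad\|a\|^2\le12M/\Lambda. \tag{8}$$

*Step 3: the prior.* Let $\zeta=\eta\xi$, where $\eta^2=\Lambda/(192M)$. By (8),

$$\eta^2\le1/\Lambda,\qquad\eta^2\|a\|^2\le1/16,\qquad\eta^4M\le1/192. \tag{9}$$

In particular $\eta\lambda\le1$, so $\zeta\in\mathcal P_\beta$.

Since $\xi$ is a 1-Lipschitz function of $g$, we have $E\exp(u^\top\xi)\le\exp(u^\top a+\|u\|^2/2)$ for every $u$. Also $\|\xi\|^2\le2M+2Y^2$, where $Y=(\|\xi\|-E\|\xi\|)_+$ satisfies $\mathrm{pr}(Y>x)\le\exp(-x^2/2)$. Hence

$$E\exp(\eta^4\|\xi\|^2)\le\frac{\exp(2\eta^4M)}{1-4\eta^4}.$$

Integrating out one copy, and then using the Cauchy–Schwarz inequality and (9), we find

$$\begin{aligned}E\exp(\zeta^\top\zeta')&\le E\exp(\eta^2a^\top\xi+\eta^4\|\xi\|^2/2)\\&\le(1-4\eta^4)^{-1/2}\exp(\eta^2\|a\|^2+\eta^4\|a\|^2+\eta^4M)<2 .\end{aligned}$$

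Finally, $\operatorname{var}\|\xi\|\le1$ and $M\ge52$. Thus $E\|\xi\|\ge(M-1)^{1/2}\ge M^{1/2}/2+3$, and Chebyshev's inequality gives $\mathrm{pr}(\|\xi\|^2>M/4)\ge8/9$. On this event, $\|\zeta\|^2>\Lambda/768$. Lemma 2 yields $\rho(\beta)\ge\Lambda/3072$.

Statement (3) follows from $w(0)^2\le\delta\le8w(0)^2$. $\square$

**Proof of Corollary 1** Let $\lambda\ge1$ and $u\in\lambda\mathcal P_\beta$. The vector $u/\max\{\lambda,\|u\|\}$ belongs to $\mathcal P_\beta$ and has norm at most one. Hence

$$2g^\top u-\|u\|^2\le2\lambda W_\beta(g)+W_\beta(g)^2 .$$

Since $\operatorname{var}W_\beta(g)\le1$, we obtain

$$EH_{\lambda\mathcal P_\beta}(g)\le\{\lambda+w(\beta)\}^2. \tag{10}$$

The NNLS risk equals $\sigma^2E\|\Pi_{\mathcal P_\beta}(g)\|^2$. By (10) with $\lambda=1$, it is at most $\sigma^2\{1+w(\beta)\}^2\le C\sigma^2w(\beta)^2$. Now apply (2). $\square$

**Proof of Theorem 2** For part 1, $\mathcal C=\mathbb R^n$ and $\delta=n$. Let $\zeta$ have independent symmetric coordinates $\pm n^{-1/4}$. Then $\|\zeta\|^2=n^{1/2}$ and

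$$E\exp(\zeta^\top\zeta')=\cosh(n^{-1/2})^n\le\exp(1/2)<2 .$$

Lemma 2 gives the result.

For part 2, index the coefficients as $b_{ij}$, with $i\le m^2$ and $j\le2m$. Let $s_i=\sum_jb_{ij}$, and let $\bar s$ be the average of the $s_i$. Define $X$ by

$$Xb=(\tau,\ b,\ r),\qquad\tau=m^{1/2}\bar s,\qquad r=(s_i-\bar s)_{i\le m^2}.$$

There are $1+2m^3+m^2\le2p$ rows. The identity block gives $\lambda_{\min}(X^\top X)\ge1$, and each column has squared norm $2+m^{-3}-m^{-2}$. For $b\ge0$,

$$\|b\|^2\le\sum_is_i^2=\|r\|^2+m\tau^2 .$$

Thus $\|Xb\|^2\le(m+1)\tau^2+2\|r\|^2$, and Lemma 3 gives $d(0)\le Cm$.

To bound $\delta$, divide the $2m$ indices $j$ into $m$ pairs, for each $i$. In each pair, put the coefficient $(2m^3)^{-1/2}$ at the position where the identity-block coordinate of $g$ is larger, and zero at the other position. Then $r=0$ and $\tau^2=\|b\|^2=1/2$, so $\|Xb\|=1$. The maximum of two independent standard normal variables has mean $\pi^{-1/2}$. Hence $w(0)\ge(m^3/2\pi)^{1/2}$ and $\delta\ge p/(4\pi)$.

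For the likelihood ratio test, we use Theorem 1(b) of Wei et al. (2019). It states that, for every critical value, the two worst-case error probabilities sum to at least $0.11$ if the squared separation is at most

$$c\sigma^2\min\{w(0),\ w(0)^2/\chi_+^2\},\qquad\chi=\inf_{u\in\mathcal C,\ \|u\|=1}u^\top E\Pi_{\mathcal C}(g).$$

Permuting the indices $i$, or the indices $j$ for a fixed $i$, induces an orthogonal symmetry of $\mathcal C$. Since $X$ has full column rank, $E\Pi_{\mathcal C}(g)=aX\mathbf 1$ for a scalar $a\ge0$. Moreover,

$$ap^{1/2}\le\|E\Pi_{\mathcal C}(g)\|\le w(0)\le p^{1/2},$$

so $a\le1$. Each column $x$ satisfies $x^\top X\mathbf 1=3$ and $\|x\|\ge1$. Therefore $\chi\le3$, and the minimum above is at least $cp^{1/2}$. As $2\alpha<0.11$, the claim follows. $\square$

**Proof of Theorem 3** Condition on $\lambda$. By exchangeability, $H_\lambda(g)<\min_jH_\lambda(g_j)$ has probability at most $1/(B+1)\le\alpha/2$. The event $g^\top v<-z_\alpha\|v\|$ also has probability at most $\alpha/2$. Outside these events, (4) gives $\|v\|^2-2z_\alpha\|v\|\le\Delta$, and hence $\sigma\|v\|\le\hat R$. This proves honesty.

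Since $\hat R^2\le\sigma^2(4z_\alpha^2+2\Delta_+)$, it suffices to bound $E\Delta_+$. Let $f(\lambda)=EH_\lambda(g)$, which is non-decreasing in $\lambda$. The Gaussian variance inequality gives

$$\operatorname{var}H_\lambda(g)\le4E\|\Pi_{\mathcal Q_\lambda}(g)\|^2\le4f(\lambda).$$

Consequently, conditionally on $\lambda$,

$$E\Delta_+\le E\{H_{\lambda+1}(g+v)-H_{\lambda+1}(g)\}_++2(B+1)f(\lambda+1)^{1/2}+f(\lambda+1)-f(\lambda). \tag{11}$$

For part 1, write $\tilde w=w(\tilde\beta)$. Inequality (10), whose derivation did not use Theorem 1, gives $f(\lambda+1)\le(\lambda+1+\tilde w)^2$. Multiplying the maximizer in $H_{\lambda+1}(g)$ by $\lambda/(\lambda+1)$ shows that $H_\lambda(g)\ge\lambda H_{\lambda+1}(g)/(\lambda+1)$. Hence

$$f(\lambda+1)-f(\lambda)\le f(\lambda+1)/(\lambda+1).$$

The gradient of $H_{\lambda+1}$ is 2-Lipschitz, so the first term in (11) is at most $e^2+2ef(\lambda+1)^{1/2}$. The right-hand side of (11) is therefore at most

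$$e^2+2(e+B+1)(\lambda+1+\tilde w)+\frac{(\lambda+1+\tilde w)^2}{\lambda+1}.$$

Now average over $\lambda$. We have $E\lambda=1+\tilde w$. Chebyshev's inequality gives $\mathrm{pr}\{W_{\tilde\beta}(g_0)<\tilde w/2\}\le4/\tilde w^2$, so $E\{\tilde w^2/(\lambda+1)\}\le2\tilde w+4$. Thus

$$E\Delta_+\le C\{e^2+(1+e)\tilde w\}.$$

If $u\in\mathcal P_{\tilde\beta}$ and $\|u\|\le1$, then $u-v\in\mathcal P_\beta$ and $\|u-v\|\le1+e$. It follows that $W_{\tilde\beta}(g)\le g^\top v+(1+e)W_\beta(g)$, and so $\tilde w\le(1+e)w(\beta)$. Since $w(\beta)\ge(2\pi)^{-1/2}$, part 1 follows.

For part 2, $v+\mathcal Q_\infty=\mathcal Q_\infty$, so (4) is an equality. Also $f(\infty)=\delta(\tilde{\mathcal S})\ge1/2$. Inequality (11) gives

$$E\Delta_+\le e^2+2e+2(B+1)\delta(\tilde{\mathcal S})^{1/2},$$

which proves the claim. $\square$

**Proof of Theorem 4** We turn a formula into a design whose squared radius is at least of order $m^3$ if the formula is satisfiable, and at most about $m^2$ otherwise. Passing from satisfiability to a zero-sum problem is a standard device (cf. Pătraşcu and Williams 2010). Checking the sum through short random messages is related to the approach of Karthik et al. (2019).

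Fix an integer $k\ge2$. Constants $C_k$ may depend on $k$, and limits are taken as the number $\ell$ of clauses tends to infinity.

*Step 1: a zero-sum problem.* Divide the clauses into $k$ parts, each with at most $\lceil\ell/k\rceil$ clauses. For each part, list the assignments of its variables that satisfy it. There are at most $M=8^{\lceil\ell/k\rceil}$ of them. If a list is empty, the formula is unsatisfiable and we stop.

Consider a vector space over $\mathbb F_2$ with one coordinate for each pair $(\{u,u'\},x)$, where the variable $x$ occurs in two different parts $u$ and $u'$. Encode an assignment of part $u$ by writing its value of $x$ in every such coordinate involving $u$, and zero elsewhere. Let $\mathcal A_u$ be the resulting set of vectors. The formula is satisfiable if and only if $a_1+\dots+a_k=0$ for some $a_u\in\mathcal A_u$.

*Step 2: random maps.* Put

$$m=2^{\lceil\ell/k^3\rceil},\qquad N=m^3,\qquad q=m^{k+4}.$$

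Let $V$ be the $\mathbb F_2$-vector space with $q$ elements, and let $h_1,\dots,h_N$ be independent uniformly random linear maps into $V$. Let $\Psi$ be a matrix of independent random signs with $\lceil Cm\log q\rceil$ rows and columns indexed by $V$.

Given subsets $\mathcal L_u\subset\mathcal A_u$, call an index $i$ *bad* if $h_i(a_1+\dots+a_k)=0$ for some $a_u\in\mathcal L_u$. If the formula is unsatisfiable, the following three properties hold with probability tending to one.

(a) For every $u$ and distinct $a,a'\in\mathcal A_u$, at most $m$ indices $i$ satisfy $h_i(a)=h_i(a')$.

(b) For every choice of subsets with $|\mathcal L_u|\le m$, at most $m^2$ indices are bad.

(c) $\|x\|\le C(m^{-1/2}\|x\|_1+\|\Psi x\|)$ for every $x\in\mathbb R^V$.

Property (a) fails with probability at most $kM^2(N/q)^m$. For fixed subsets in (b), all the sums are nonzero. The indices are therefore bad independently, each with probability at most $m^k/q=m^{-4}$. Thus (b) fails with probability at most

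$$(M+1)^{km}(Nm^{-4})^{m^2}.$$

Both bounds tend to zero, because $\log M=O(\ell)$ while $m$ grows exponentially in $\ell$.

Property (c) is a standard consequence of restricted isometry. With probability tending to one, the normalized matrix $\Psi$ has restricted isometry constant of order $2m$ at most $1/2$. The robust null space property then bounds the norm of the $m$ largest entries of $x$ by the right-hand side of (c); see Foucart and Rauhut (2013, Theorems 9.2 and 6.13). The remaining entries have norm at most $m^{-1/2}\|x\|_1$.

*Step 3: the design.* Let $\mathcal Z=\{(x_1,\dots,x_k)\in V^k:x_1+\dots+x_k=0\}$. The coefficient vector $b$ consists of

- a scalar $\tau$;
- vectors $\nu_u$ indexed by $\mathcal A_u$, for $u\le k$;
- vectors $z_i$ indexed by $\mathcal Z\times\{1,\dots,N\}$, for $i\le N$.

Regard these vectors as measures. Let $\mu_{iu}\in\mathbb R^V$ be the marginal of $z_i$ on the coordinate $x_u$. Let $\nu_{iu}\in\mathbb R^V$ be the image of $\nu_u$ under $h_i$. Let $r(b)$ stack the linear expressions

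$$\mathbf 1^\top z_i-\tau,\qquad\mathbf 1^\top\nu_u-\tau,\qquad\Psi(\mu_{iu}-\nu_{iu})\qquad(i\le N,\ u\le k).$$

It has $n_0\le C_km^4\log m$ coordinates. Define

$$Xb=(\tau,\ z_1,\dots,z_N,\ m\,r(b)).$$

The entries of $X$ belong to $\{0,\pm1,\pm m\}$. The $z_i$ have $N^2q^{k-1}=m^{k^2+3k+2}$ coordinates in total. For large $\ell$, it follows that

$$n\le2p,\qquad m\le p\le C_k2^{3\ell/k}\le C_km^{3k^2}. \tag{12}$$

*Step 4: satisfiable formulas.* Suppose that $a_1+\dots+a_k=0$. Take $\tau=1$, and let $\nu_u$ be the unit mass at $a_u$. Let $z_i$ be the unit mass at $((h_i(a_1),\dots,h_i(a_k)),j_i)$, where the $j_i$ are independent and uniform on $\{1,\dots,N\}$. Then $r(b)=0$. The vector $\zeta=Xb/2$ has $\|\zeta\|^2=(N+1)/4$, and

$$E\exp(\zeta^\top\zeta')=\exp(1/4)\Big\{1+\frac{\exp(1/4)-1}{N}\Big\}^N<2 .$$

By Lemma 2,

$$\rho(0)\ge m^3/16,\quad\text{and}\quad\mathrm{pr}_0(\hat R^2\le m^3/16)\le3/4\ \text{ for every honest ball.} \tag{13}$$

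*Step 5: unsatisfiable formulas.* Assume (a)–(c), and fix $b\ge0$. Put $T=\tau+\|r(b)\|$. Each $z_i$ and each $\nu_u$ has total mass at most $T$. Let

$$\mathcal L_u=\{a\in\mathcal A_u:\nu_u(a)>T/m\},$$

so that $|\mathcal L_u|\le m$. Let $\nu'_u$ be the restriction of $\nu_u$ to the complement of $\mathcal L_u$, and let $\nu'_{iu}$ be its image under $h_i$.

By (b), the bad indices contribute at most $m^2T^2$ to $\sum_i\|z_i\|^2$. If $i$ is not bad, every element of $\mathcal Z$ has a coordinate $x_u\notin h_i(\mathcal L_u)$. Outside $h_i(\mathcal L_u)$, the measures $\nu_{iu}$ and $\nu'_{iu}$ agree. Since $z_i\ge0$,

$$\|z_i\|^2\le\sum_u\sum_{x\notin h_i(\mathcal L_u)}\mu_{iu}(x)^2\le2\sum_u\big(\|\mu_{iu}-\nu_{iu}\|^2+\|\nu'_{iu}\|^2\big).$$

Property (c) and $\|\mu_{iu}-\nu_{iu}\|_1\le2T$ give

$$\sum_{i,u}\|\mu_{iu}-\nu_{iu}\|^2\le C\{kNT^2/m+\|r(b)\|^2\}\le C_km^2T^2 .$$

Property (a) gives, for each $u$,

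$$\sum_i\|\nu'_{iu}\|^2=\sum_{a,a'}\nu'_u(a)\nu'_u(a')\,\big|\{i:h_i(a)=h_i(a')\}\big|\le NT^2/m+mT^2 .$$

Hence $\sum_i\|z_i\|^2\le C_km^2T^2$, and so

$$\|Xb\|^2\le C_k\{m^2\tau^2+\|m\,r(b)\|^2\}.$$

Lemma 3 yields

$$d(0)\le C_km^2(\log m)^{1/2}. \tag{14}$$

*Step 6: the contradiction.* By (12), $\kappa(p)=m^{o(1)}$. Whenever (14) holds and $\ell$ is large,

$$\kappa(p)\,d(0)^{3/2-\varepsilon}\le m^{3-2\varepsilon+o(1)}<m^3/16 .$$

Suppose that an algorithm of either kind exists. Run it on $X$, supplying simulated $y\sim N(0,I_n)$ in the first case. The polynomially many bits of $y$ that it reads can be simulated with negligible error in total variation. Record whether its squared radius, or its numerical output, is below $m^3/16$.

For a satisfiable formula, this event has probability at most $3/4$ by (13). For an unsatisfiable formula, it has probability at least $1-\alpha-o(1)>0.9$. A constant number of independent repetitions therefore decides satisfiability with error probability at most $1/3$.

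By (12), the total time is at most $C_k2^{A\ell/k}$, where $A$ depends on the algorithm but not on $k$. Taking $k>A/c_0$ contradicts (A3). $\square$

**Proof of Theorem 5** Honesty follows from Theorem 3 by conditioning on $y^+$. On the event of oracle recovery, $\tilde{\mathcal S}=\mathcal S$, and $\|X(\tilde\beta-\beta)\|^2/(2\sigma^2)$ coincides with a $\chi^2_K$ variable. By part 2 of Theorem 3, the expectation of $\hat R^2$ restricted to this event is at most $C\sigma^2\{K+\delta(\mathcal S)^{1/2}\}$. Markov's inequality proves part 1.

For part 2, it suffices to bound $t$ below by a constant multiple of each of the three terms. Fix $\beta\in\mathcal B(\mathcal G,\gamma)$. For $u\ge1$, the vector $u\beta$ is in the same class, so $t\ge\rho(u\beta)$. As $u\to\infty$, the sets $\mathcal P_{u\beta}$ increase to $\mathcal T_{\mathcal S}$. By monotone convergence,

$$w(u\beta)\to E\|\Pi_{\mathcal T_{\mathcal S}}(g)\|\ge\{\delta(\mathcal S)/8\}^{1/2}.$$

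Theorem 1 gives $t\ge c\,\delta(\mathcal S)^{1/3}L^{-2/3}$.

Next, place the prior from part 1 of Theorem 2 on an orthonormal basis of the span of $X_{\mathcal S}$. Its finitely many values lie in $\mathcal P_{u\beta}$ for large $u$. Lemma 2 gives $t\ge c\operatorname{rank}(X_{\mathcal S})^{1/2}$.

Finally, $\|\hat\theta-X\beta\|^2\le\sigma^2t$ with probability at least $0.9$ throughout $\mathcal B(\mathcal G,\gamma)$. The corresponding means contain arbitrarily large balls in the $K$-dimensional column space of $Z$. Put uniform priors on these balls and let their radii tend to infinity. A centered ball has the largest Gaussian measure among balls of a given radius, so the limiting average success probability is at most $\mathrm{pr}(\chi^2_K\le t)$. Thus $\mathrm{pr}(\chi^2_K\le t)\ge0.9$, which implies $t\ge cK$. $\square$
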